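# Nested Reweighting – Distributed Nonconvex Optimization with Near-Optimal Communication Complexity for Arbitrary Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the communication needed to find a first-order stationary point of a smooth nonconvex objective when the data are split arbitrarily among $N$ workers attached to a server. Parallel Restarted SPIDER uses $O(\epsilon^{-1})$ rounds, which is optimal for methods that only combine gradients. In a learning problem, however, the loss is public and a sample is a string of $b$ bits, so other kinds of messages are possible. For a fixed number of workers, model dimension $d$, $n$ samples per worker and gradient variance $\sigma^2$, we show that the optimal number of rounds over all protocols is
$$\min\left\{\frac1\epsilon,\ \Big(\frac bd\Big)^{1/3}\frac1{\epsilon^{2/3}},\ \frac{bn}{d},\ \frac{b\sigma^2}{d\epsilon}\right\}$$
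up to a subpolynomial factor. In particular, if a sample is as long as a gradient, the correct exponent is $2/3$. The upper bound needs no structure of the loss and no similarity between workers. It rests on a general way of running adaptive statistical query algorithms with very few exchanges, at an exponential cost in local computation. A second algorithm uses $\tilde O((b/N)^{1/3}\epsilon^{-2/3})$ rounds and has the optimal computation (IFO) complexity. The lower bound allows arbitrary messages, randomization and unlimited computation.

## 1 Introduction

A server that trains a model on data held by workers has two obvious options. It can collect the data, or it can collect gradients at every step. Distributed optimization has concentrated on the second. Sharma et al. [1] proposed Parallel Restarted SPIDER (PR-SPIDER), which combines the optimal number of gradient evaluations with $O(\epsilon^{-1})$ communication rounds on non-identical data. Later work showed that gradient-based methods cannot use fewer rounds in general [3, 4].

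Those lower bounds treat a local objective as a black box that only its owner can evaluate. A training objective is more special. It is an average of one known loss over samples that are often no longer than a single gradient. We determine what this structure is worth. The best protocol can be polynomially cheaper than both obvious options.

### 1.1 Problem

Let $\Xi=\{0,1\}^b$. A loss $F:\mathbb R^d\times\Xi\to\mathbb R$, differentiable in its first argument, is known to all nodes. Worker $i$ has a distribution $\mathcal D_i$ on $\Xi$. The problem is
$$\min_{x\in\mathbb R^d} f(x)\triangleq\frac1N\sum_{i=1}^N f_i(x),\qquad f_i(x)=\mathbb E_{\xi\sim\mathcal D_i}F(x;\xi).\tag{1}$$

- **Finite-Sum Case:** $\mathcal D_i$ is uniform on a list of $n$ samples stored at worker $i$.
- **Online Case:** worker $i$ can draw independent samples from $\mathcal D_i$. We then put $n=\infty$.

Losses that depend on the worker are covered by appending $i$ to the sample.

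**Definition 1.1 ($\epsilon$-First-order stationary ($\epsilon$-FoS) point).** A point $x$ is $\epsilon$-FoS if $\|\nabla f(x)\|^2\le\epsilon$. A protocol *succeeds* if the server outputs such a point with probability at least $3/4$.

A guarantee $\mathbb E\|\nabla f(x)\|^2\le\epsilon/4$, of the kind used in [1], implies success by Markov's inequality.

**Definition 1.2 (Computation Complexity).** One Incremental First-order Oracle (IFO) call evaluates $F(x;\xi)$ and $\nabla F(x;\xi)$. We count the calls made by all nodes, including the server.

**Definition 1.3 (Communication Complexity).** In one round each worker sends at most $d$ bits to the server, which then broadcasts at most $d$ bits. The contents are arbitrary, and the nodes share randomness. We count rounds in the worst case.

A vector with $w$-bit entries takes $w$ rounds. So at logarithmic precision, our count agrees with that of [1] up to a logarithmic factor.

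### 1.2 Related Work

#### 1.2.1 Distributed Variance Reduction

SPIDER [5] has optimal IFO complexity [5, 6]. PR-SPIDER [1] and STEM [2] are distributed variance-reduced methods that use $\tilde O(\epsilon^{-1})$ rounds. Fewer rounds suffice when the local Hessians are similar [3]. Without similarity, $\Omega(\epsilon^{-1})$ rounds are necessary for zero-respecting algorithms [3, 4]. That model does not let samples, or descriptions of them, move between nodes.

| Reference | Communication Complexity | IFO Complexity |
|---|---|---|
| PR-SPIDER [1] | $O(\epsilon^{-1})$ | optimal |
| Zero-respecting methods [3, 4] | $\Omega(\epsilon^{-1})$ | any |
| Theorem 2.4 | $(Nb/d)^{1/3}\epsilon^{-2/3}$, times a subpolynomial factor | exponential |
| Section 3 | $\tilde O((b/N)^{1/3}\epsilon^{-2/3})$ | optimal |
| Theorem 4.4, all protocols | $\tilde\Omega((b/(Nd))^{1/3}\epsilon^{-2/3})$ | any |

*Table 1: Non-identical data. The last three rows show the regime in which the $\epsilon^{-2/3}$ term governs.*

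#### 1.2.2 Sharing Data

Protocols that transmit examples were studied for classification and convex programming in [7, 8]. A subsample at the server is used to precondition convex problems in [9]. Section 3 combines that idea with SPIDER.

#### 1.2.3 Multiplicative Weights and Statistical Queries

Multiplicative weights answers adaptive statistical queries on $\{0,1\}^b$ to accuracy $\eta$ with $O(b/\eta^2)$ mistakes [10]. Describing a computation by its list of mistakes is also a known device [11, 12]. Feldman, Guzmán and Vempala [13] reduce Euclidean mean estimation to scalar queries through Kashin's representation [14]. We use all three ideas. Applied directly, they need one round per mistake. Our new step, Lemma 2.2, removes almost all of this interaction.

#### 1.2.4 Lower Bound Techniques

Hidden paths go back to Aldous [15]. They were transferred to communication problems in [16, 17], and our auxiliary variables that copy the players' inputs follow the imitation idea used in [17]. We use the lifting theorem of [18] as a black box.

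Multiscale smooth landscapes recently gave tight query bounds in fixed dimension [19, 20]. We give a separate construction, because ours must be linear in the players' encoded inputs and have small gradient noise. Our samples use the randomized Hadamard transform [21] to spread a weak signal over all components, in the spirit of [22].

### 1.3 Contributions

- We give a protocol for every mean-squared smooth loss. If $b\le d\le\mathrm{poly}(1/\epsilon)$ and $N$ is fixed, it uses $\epsilon^{-2/3-o(1)}$ rounds (Theorem 2.4).
- We prove a lower bound for all protocols (Theorem 4.4). For fixed $N$, the two bounds match in $\epsilon,b,d,n$ and $\sigma$ up to a subpolynomial factor (Corollary 4.5).
- We attain the exponent $2/3$ together with the optimal IFO complexity, with $b/N$ in place of $Nb/d$ (Section 3). For polylogarithmic $d$, this also matches the lower bound in $N$.

Two questions remain open in high dimension: the optimal dependence on $N$, and whether polynomial computation can achieve the factor $(b/d)^{1/3}$. Our algorithms offer no privacy guarantee.

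### 1.4 Paper Organization

Section 2 presents the main protocol and Section 3 the algorithm with optimal computation. Section 4 gives the lower bound, and Section 5 concludes. Proofs are in the appendices.

### 1.5 Notations and Assumptions

Write $\mathcal D=\frac1N\sum_i\mathcal D_i$ and $[M]=\{1,\dots,M\}$. For all $x,y$ we assume:

- **(A1) Mean-squared smoothness:** $\mathbb E_{\mathcal D}\|\nabla F(x;\xi)-\nabla F(y;\xi)\|^2\le L^2\|x-y\|^2$.
- **(A2) Initial gap:** $f(0)-\inf f\le\Delta$.
- **(A3) Bounded variance:** $\mathbb E_{\mathcal D}\|\nabla F(x;\xi)-\nabla f(x)\|^2\le\sigma^2$. In the finite-sum case, $\sigma=\infty$ is allowed.

The parameters are known to all nodes. We set
$$T=L\Delta/\epsilon,\qquad Z=2NbdT,$$
and assume $T\ge1$, $N,d\ge2$ and $\sigma^2\ge\epsilon$. By (A1), $f$ is $L$-smooth. Constants in $O(\cdot)$ are absolute, and a tilde hides powers of $\log Z$.

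## 2 Nested Reweighting – Unrestricted Computation

### 2.1 Proposed Algorithm

Suppose the nodes know $\nabla f(\tilde x)$. To take $I$ gradient steps from $\tilde x$, they only need gradient differences to relative accuracy about $1/I$. Multiplicative weights provides this accuracy with $O(bI^2)$ corrections over the whole computation. If corrections could be packed into full messages, the number of rounds would be about $T/I+bI^2/d$, whose minimum is about $(b/d)^{1/3}T^{2/3}$.

The difficulty is that each correction changes all later iterates. We therefore let workers correct their errors in advance, on every trajectory that is still possible. Each exchange shrinks the set of possible trajectories, and this makes the remaining errors cheaper to name.

**Analysts.** An *analyst* $\mathcal A$ of length $Q$ is a deterministic procedure known to all nodes. It poses tests $\phi_1,\dots,\phi_Q:\Xi\to\mathbb R$, each depending on the real answers to the earlier ones. The tests posed under some sequence of answers form a *run*. An answer $y$ to $\phi$ is *$\eta$-accurate* if $|y-\mathbb E_{\mathcal D}\phi|\le\eta$. The analyst is *$\eta$-admissible* if $\mathbb E_{\mathcal D}\phi_j^2\le1$ whenever all earlier answers were $\eta$-accurate.

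**Tilts.** Given $\delta>0$, let $\bar\phi$ be $\phi$ clipped to $[-\frac1{2\delta},\frac1{2\delta}]$. A *$(\delta,K)$-tilt* of $\mathcal A$ is a product of $K$ factors $1\pm\delta\bar\phi$ whose tests all belong to one run. Repetitions are allowed. For a positive function $g$, a distribution $q$ of full support and any distribution $p$, put
$$q^g=\frac{qg}{\mathbb E_qg},\qquad \Gamma(p,q,g)=\mathbb E_p\ln g-\ln\mathbb E_qg=\mathrm{KL}(p\|q)-\mathrm{KL}(p\|q^g).\tag{2}$$

**Filters.** The *filtered analyst* $\mathcal A[q,\delta,K]$ keeps a distribution $u$, initially $q$. It poses the next test $\phi$ of $\mathcal A$ and receives an answer $y$. While $|y-\mathbb E_u\bar\phi|>4\delta$ and it has made fewer than $K$ corrections in total, it makes the *correction*
$$u\leftarrow u^{1+s\delta\bar\phi},\qquad s=\operatorname{sign}(y-\mathbb E_u\bar\phi).$$
It then passes the answer $\mathbb E_u\bar\phi$ to $\mathcal A$.

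The *script* lists the test index and sign of each correction. It determines the run and all answers passed to $\mathcal A$. It can be written with $K\lceil\log_2(2Q+1)\rceil$ bits.

For $0<\eta\le1$ define
$$\ell=\Big\lceil\sqrt{\log_2(25b/\eta^2)}\Big\rceil,\qquad\delta_r=\eta5^{-r-1},\qquad K_r=2^{\ell(\ell-r)}\quad(0\le r\le\ell).$$

**Algorithm 1: Resolve($\mathcal A$)**

*State:* distributions $q_1,\dots,q_N$, known to all nodes. They start uniform and are never reset between calls.

1. Set $\mathcal A_0=\mathcal A[\text{uniform},\delta_0,K_0]$.
2. For $r=1,\dots,\ell$:
   - Each worker $i$ runs the following loop. While some $(\delta_r,K_r)$-tilt $g$ of $\mathcal A_{r-1}$ has $\Gamma(\mathcal D_i,q_i,g)\ge K_r\delta_r^2$, it records $g$ and sets $q_i\leftarrow q_i^g$.
   - The recorded tilts are sent to the server and broadcast.
   - Set $\mathcal A_r=\mathcal A_{r-1}[\frac1N\sum_iq_i,\delta_r,K_r]$, using the present values of the $q_i$.
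3. Every node runs $\mathcal A_\ell$ with the empty script and returns the answers that reach $\mathcal A$.

**Organization of the Proof.** Lemma 2.1 analyzes one filter, and Lemma 2.2 analyzes the nested filters. Lemma 2.3 handles vectors. Theorem 2.4 applies these results to epochs of gradient descent.

### 2.2 Preliminaries

**Lemma 2.1 (Filtering).** *Let $\mathcal A$ be $5\delta$-admissible. Suppose $\Gamma(\mathcal D,q,g)<K\delta^2$ for every $(\delta,K)$-tilt $g$ of $\mathcal A$. As long as $\mathcal A[q,\delta,K]$ receives $\delta$-accurate answers, it makes fewer than $K$ corrections and passes $5\delta$-accurate answers to $\mathcal A$. In particular, it is $\delta$-admissible.*

*Proof.* See Appendix A.1.

**Lemma 2.2 (Round Collapse).** *Suppose worker $i$ knows $\mathcal D_i$. Apply Algorithm 1 successively to $J$ analysts that are $\eta$-admissible and have length $Q$. Each may depend on earlier results. Then every returned answer is $\eta$-accurate, and the total number of rounds is*
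$$O\left(J\ell+\frac{Nb}{d\eta^2}\,50^{\ell}\log(2Q)\log N\right).$$

*Proof.* See Appendix A.2.

The second term does not grow with $J$, and it is only logarithmic in the number of adaptive tests.

**Lemma 2.3 (Vectors).** *There is an absolute constant $c_0\ge1$ for which the following hold.*

1. *Given $\psi:\Xi\to\mathbb R^d$ and $s>0$, there are $2d$ tests, each bounded pointwise in absolute value by $\|\psi\|/s$, such that any $\eta$-accurate answers determine $\mathbb E_{\mathcal D}\psi$ to within $\sqrt2c_0s\eta$.*
2. *Suppose the workers hold vectors whose average has norm at most a known $B$. All nodes can learn this average to within $\alpha\le B$ in $O(\log(NdB/\alpha))$ rounds.*

*Proof.* See Appendix A.3.

### 2.3 Convergence Analysis

We use the following rule, with $x_0=0$ and gradient estimates $v_t$:
$$\text{output }x_t\text{ if }\|v_t\|\le\tfrac34\sqrt\epsilon;\qquad\text{otherwise set }x_{t+1}=x_t-\frac{\sqrt\epsilon}{4L}\frac{v_t}{\|v_t\|}.\tag{3}$$
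Suppose that always
$$\|v_t-\nabla f(x_t)\|\le\sqrt\epsilon/4.\tag{4}$$
Then the output is $\epsilon$-FoS. At every step taken, $\langle\nabla f(x_t),v_t/\|v_t\|\rangle\ge\sqrt\epsilon/2$. Hence $f$ decreases by at least $\frac{\epsilon}{8L}-\frac{\epsilon}{32L}$, and fewer than $11T$ steps are taken.

We group the steps into epochs of length $I$. At the first point $\tilde x$ of an epoch, the workers average their gradients by Lemma 2.3(2). The estimate $v_t$ is this average plus the estimate of $\mathbb E_{\mathcal D}[\nabla F(x_t;\xi)-\nabla F(\tilde x;\xi)]$ from Lemma 2.3(1). The whole epoch is one analyst, and the nodes execute it with one call to Algorithm 1.

### 2.4 Communication Complexity

**Theorem 2.4 (Upper Bound).** *For every loss there is a protocol that succeeds on all instances satisfying (A1)–(A3), using at most*
$$e^{O(\sqrt{\log Z})}\left(1+\min\left\{T,\ \Big(\frac{Nb}{d}\Big)^{1/3}T^{2/3},\ \frac{bn}{d},\ \frac{Nb\sigma^2}{d\epsilon}\right\}\right)$$
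*rounds. In the finite-sum case the protocol is deterministic.*

*Proof.* See Appendix A.4.

## 3 Pooled SPIDER – Optimal Computation

### 3.1 Proposed Algorithm

Algorithm 1 searches over exponentially many tilts. We now replace it with a pool of samples that is sent once. The server runs the SPIDER recursion [5] on the pool. Every $I$ steps, its estimate is replaced by that of a second SPIDER recursion run by the workers.

Let $n_0=\lceil\min\{Nn,\sigma^2/\epsilon\}\rceil$ and fix an integer $1\le I\le\sqrt{n_0}$. With $C_1$ a large constant, put
$$\gamma=\frac{\sqrt\epsilon}{200L},\quad S=\Big\lceil\frac{\Delta}{L\gamma^2}\Big\rceil,\quad J=\Big\lceil\frac{\sqrt{n_0}}I\Big\rceil,\quad m=\Big\lceil\frac{C_1I^2d\log(2dS)}N\Big\rceil.$$
Let $\mathcal G=(\gamma/\sqrt d)\mathbb Z^d$. Let $\psi_{x,y}(\xi)$ be the projection of $(\nabla F(y;\xi)-\nabla F(x;\xi))/(2L\gamma)$ onto the ball of radius $I$.

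**Algorithm 2: Pooled SPIDER**

1. Each worker sends $m$ independent samples from $\mathcal D_i$. These form the pool $\mathcal S$. Set $x_0=0$.
2. For $t=0,\dots,S-1$:
   - If $I$ divides $t$, the server broadcasts $x_t$ and the workers update a vector $u$:
     - If $IJ$ divides $t$, they reset $u$ to $\nabla f(x_t)$ when $n_0=Nn$, and otherwise to an average of $\lceil\sigma^2/(L\gamma)^2\rceil$ fresh stochastic gradients.
     - If not, they add to $u$ the average of $\nabla F(x_t;\xi)-\nabla F(x_{t-I};\xi)$ over $JI^2$ fresh samples.

     The server learns $v_t$ with $\|v_t-u\|\le L\gamma$ by Lemma 2.3(2), with $B=34L\gamma S$.
   - If $I$ does not divide $t$, the server makes $I$ uniform draws from $\mathcal S$ and sets $v_t=v_{t-1}+\frac{2L\gamma}{I}\sum_\xi\psi_{x_{t-1},x_t}(\xi)$.
   - Let $x_{t+1}$ be a point of $\mathcal G$ nearest to $x_t-\gamma v_t/\|v_t\|$, where $0/0=0$.
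3. Output $x_t$ for a uniformly random $t<S$.

A fresh sample from $\mathcal D$ is drawn by a worker chosen with shared randomness, and it stays with that worker. Each worker stores its own unrounded share of $u$.

### 3.2 Convergence Analysis

**Lemma 3.1 (Pool Error).** *With probability at least $0.99$, all $x,y\in\mathcal G$ of norm at most $2\gamma S$ with $\|x-y\|\le2\gamma$ satisfy*
$$\|\mathbb E_{\mathcal S}\psi_{x,y}-\mathbb E_{\mathcal D}\psi_{x,y}\|\le\frac1{2I},\qquad\mathbb E_{\mathcal S}\|\psi_{x,y}\|^2\le2.$$

*Proof.* See Appendix B.1.

**Theorem 3.2 (Convergence).** *Under (A1)–(A3), Algorithm 2 succeeds in both the finite-sum and the online case.*

*Proof.* See Appendix B.2.

### 3.3 Sample Complexity

We have $S=O(T)$ and $\sqrt{n_0}\le IJ\le2\sqrt{n_0}$. The server makes $O(IS)$ IFO calls. The workers make $O(JIS)$ calls for differences and $O(n_0(1+S/(IJ)))$ for resets. The total is
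$$O(n_0+\sqrt{n_0}\,T).$$
This is the optimal IFO complexity of SPIDER and PR-SPIDER.

### 3.4 Communication Complexity

Sending the pool takes $\lceil mb/d\rceil$ rounds, and each synchronization takes $O(\log Z)$. The total is
$$\tilde O\left(1+\frac bd+\frac{bI^2}N+\frac TI\right).$$
Suppose $b\sqrt N\le T$. Then $I=\lfloor(NT/b)^{1/3}\rfloor$ gives
$$\tilde O\big((b/N)^{1/3}T^{2/3}\big)\tag{5}$$
rounds, provided that $I\le\sqrt{n_0}$. The requirement $I^2\le\sigma^2/\epsilon$ holds for all small $\epsilon$. If instead $I^2>Nn$, then $bn\le(b/N)^{1/3}T^{2/3}$, so all the data can be sent within (5) and the server can run the algorithm alone.

The pool has about $dI^2$ samples. For this reason (5) does not improve on $T$ when $b=d\ge NT$, whereas Theorem 2.4 does.

## 4 Lower Bound – Arbitrary Protocols

### 4.1 Hard Problem

Let $H$ be a large integer, $M=2^{H+2}-3$, $k=3H$ and $V=[M]^k$. A *table* has a cell for each $(e,v)\in[k]\times[M]$, containing $\lambda=O(H^2)$ bits. The cells of a vertex $s\in V$ are $(e,s_e)$ for $e\in[k]$. Let $\omega(s)$ be the XOR of their contents.

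A *label* is a $\lambda$-bit string encoding $(0^\mu,t,s^-,s^+)$, where $\mu=k\lceil\log_2M\rceil+10$, $t\in[M]$ and $s^\pm\in V$. A table is *legal* if $\omega(s)$ is a label for exactly $M$ vertices $s^1,\dots,s^M$, with $s^1=(1,\dots,1)$ and
$$\omega(s^t)=(0^\mu,t,s^{t-1},s^{t+1}),\qquad s^0=s^{M+1}=s^1.\tag{6}$$

For each bit of the table, Alice and Bob hold one $\nu$-bit string each. The bit is the inner product of these strings modulo two. Promised that the table is legal, they must find $s^M$.

### 4.2 Preliminaries

**Lemma 4.1 (Hidden Path).** *If $H$ and $\nu/H$ exceed a large constant, then every public-coin protocol that finds $s^M$ with error at most $0.3$ communicates $\Omega(M\nu)$ bits.*

*Proof.* See Appendix C.1.

Up to powers of $H$, this is the whole input length. This is the purpose of splitting each label among $k$ cells, and it is what allows short samples.

**Lemma 4.2 (Smooth Embedding).** *Let $H$ be large. There are $d_0=O(H^4\nu)$, $n_1\le Md_0$, and encodings $u^A,u^B\in\{\pm1\}^{n_1}$ of the two inputs. There are also input-independent functions $f_0$, $\Psi_A(\cdot;u)$, $\Psi_B(\cdot;u)$ on $\mathbb R^{d_0}$, the last two linear in $u\in\mathbb R^{n_1}$, with the following properties.*

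1. *$\nabla f_0$ is $H^{O(1)}$-Lipschitz. The norms and Lipschitz constants of $\nabla\Psi_A(\cdot;u)$ and $\nabla\Psi_B(\cdot;u)$ are at most $H^{O(1)}\|u\|_\infty$.*
2. *For a legal table, $f=f_0+\Psi_A(\cdot;u^A)+\Psi_B(\cdot;u^B)$ satisfies $f(0)-\inf f=O(HM)$.*
3. *For a legal table, a fixed decoder recovers $s^M$ from every $x$ with $\|\nabla f(x)\|\le H^{-2}$.*

*Proof.* See Appendix C.2.

**Lemma 4.3 (Short Samples).** *Let $G$ be a power of two. Using public random signs, any $u\in\{\pm1\}^{n_1}$ can be written as the average of $G$ vectors, each described by $O((1+n_1/G)\log(2G))$ bits. With probability at least $0.99$, all their entries have magnitude $O(\sqrt{G\log(2n_1G)})$.*

*Proof.* See Appendix C.3.

### 4.3 Communication Complexity

**Theorem 4.4 (Lower Bound).** *There is an absolute constant $C$ such that the following holds, with $\Lambda=\log_2Z$. Let $b,d\ge\Lambda^C$ and $\sigma^2\ge N\Lambda^C\epsilon$. There is a loss for which every protocol that succeeds on all instances satisfying (A1)–(A3) uses at least*
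$$\Lambda^{-C}\min\left\{\frac T{\sqrt N},\ \Big(\frac b{Nd}\Big)^{1/3}T^{2/3},\ \frac{bn}d,\ \frac{b\sigma^2}{Nd\epsilon}\right\}-1$$
*rounds. For $N=2$, this holds even if the loss of every sample in the data is $L$-smooth.*

*Proof.* See Appendix C.4.

Theorems 2.4 and 4.4 together give our main result.

**Corollary 4.5.** *Fix $N\ge2$ and assume the conditions of Theorem 4.4. Let $R^*$ be the number of rounds used by the best protocol for the worst loss. In both the finite-sum and the online case,*
$$1+R^*=Z^{\pm o(1)}\left(1+\min\left\{\frac{L\Delta}\epsilon,\ \Big(\frac bd\Big)^{1/3}\Big(\frac{L\Delta}\epsilon\Big)^{2/3},\ \frac{bn}d,\ \frac{b\sigma^2}{d\epsilon}\right\}\right).$$

For general $N$, Theorem 4.4 also matches (5) up to logarithms when $d$ is polylogarithmic and the terms containing $n$ and $\sigma$ are not the smallest.

## 5 Conclusion

For a fixed number of workers, we determined the communication complexity of distributed nonconvex learning up to a subpolynomial factor. With large data sets, the $\epsilon^{-1}$ rounds of PR-SPIDER are necessary only when one sample is about as long as $\epsilon^{-1}$ gradients. When a sample is as long as one gradient, the exponent is $2/3$. It remains open whether the optimal number of rounds can be reached in high dimension with polynomial computation.

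## References

[1] P. Sharma, S. Kafle, P. Khanduri, S. Bulusu, K. Rajawat, P. K. Varshney. Parallel Restarted SPIDER – Communication efficient distributed nonconvex optimization with optimal computation complexity. arXiv, 2019.

[2] P. Khanduri et al. STEM: A stochastic two-sided momentum algorithm achieving near-optimal sample and communication complexities for federated learning. arXiv:2106.10435.

[3] K. K. Patel, L. Wang, B. Woodworth, B. Bullins, N. Srebro. Towards optimal communication complexity in distributed non-convex optimization. NeurIPS, 2022.

[4] Y. Lu, C. De Sa. Optimal complexity in decentralized training. ICML, 2021.

[5] C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS, 2018.

[6] Y. Arjevani et al. Lower bounds for non-convex stochastic optimization. arXiv:1912.02365.

[7] M.-F. Balcan, A. Blum, S. Fine, Y. Mansour. Distributed learning, communication complexity and privacy. arXiv:1204.3514.

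[8] H. Daumé III, J. Phillips, A. Saha, S. Venkatasubramanian. Efficient protocols for distributed classification and optimization. arXiv:1204.3523.

[9] H. Hendrikx, L. Xiao, S. Bubeck, F. Bach, L. Massoulié. Statistically preconditioned accelerated gradient method for distributed optimization. ICML, 2020.

[10] M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. FOCS, 2010.

[11] S. Aaronson. Limitations of quantum advice and one-way communication. Theory of Computing, 2005.

[12] J. Steinhardt, G. Valiant, S. Wager. Memory, communication, and statistical queries. COLT, 2016. See also V. Feldman, A general characterization of the statistical query complexity, arXiv:1608.02198.

[13] V. Feldman, C. Guzmán, S. Vempala. Statistical query algorithms for mean vector estimation and stochastic convex optimization. arXiv:1512.09170.

[14] Y. Lyubarskii, R. Vershynin. Uncertainty principles and vector quantization. IEEE Trans. Inf. Theory, 2010.

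[15] D. Aldous. Minimization algorithms and random walk on the $d$-cube. Ann. Probab., 1983.

[16] Y. Babichenko, S. Dobzinski, N. Nisan. The communication complexity of local search. STOC, 2019.

[17] Y. Babichenko, A. Rubinstein. Communication complexity of Nash equilibrium in potential games. FOCS, 2020.

[18] A. Chattopadhyay, Y. Filmus, S. Koroth, O. Meir, T. Pitassi. Query-to-communication lifting using low-discrepancy gadgets. SIAM J. Comput., 2021. arXiv:1904.13056.

[19] W. Ou, A. Paudice, X. Wang. Finding stationary points in fixed dimension: The optimality of gradient descent and the power of randomization. arXiv:2612.42959.

[20] H. Zhou, C. Liu, T. Suzuki. Gradient descent is optimal for nonconvex optimization when $d\ge7$. arXiv:2612.39689.

[21] N. Ailon, B. Chazelle. Approximate nearest neighbors and the fast Johnson–Lindenstrauss transform. STOC, 2006.

[22] Y. Peng, Z. Tang, W. Jia. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045.

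## Appendix A: Unrestricted Computation

### A.1 Proof of Lemma 2.1

Consider the execution up to the $K$-th correction, if there is one. We argue by induction over the tests. If the earlier answers passed to $\mathcal A$ were $5\delta$-accurate, the present test has $\mathbb E_{\mathcal D}\phi^2\le1$. The inequality $(|z|-B)_+\le z^2/(4B)$ then gives
$$|\mathbb E_{\mathcal D}\phi-\mathbb E_{\mathcal D}\bar\phi|\le\delta/2.$$
So at every correction, $s(\mathbb E_{\mathcal D}\bar\phi-\mathbb E_u\bar\phi)\ge4\delta-\delta-\delta/2$. Since $z-z^2\le\ln(1+z)\le z$ for $|z|\le1/2$,
$$\Gamma(\mathcal D,u,1+s\delta\bar\phi)\ge s\delta(\mathbb E_{\mathcal D}\bar\phi-\mathbb E_u\bar\phi)-\delta^2\ge\delta^2.$$

By (2), these gains add up over successive corrections. After $K$ corrections, the product of the factors would be a $(\delta,K)$-tilt $g$ with $\Gamma(\mathcal D,q,g)\ge K\delta^2$, which is excluded. The loop therefore ends with $|y-\mathbb E_u\bar\phi|\le4\delta$. The answer passed on is $5\delta$-accurate, which completes the induction. ∎

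### A.2 Proof of Lemma 2.2

**Communication.** A tilt in exchange $r$ is named by a script of $\mathcal A_{r-1}$, which fixes a run, together with $K_r$ pairs of a test index and a sign. Since $K_{r-1}=2^\ell K_r$, the name has at most $2^{\ell+1}K_r\lceil\log_2(2Q+1)\rceil$ bits.

By (2), recording this tilt lowers $\mathrm{KL}(\mathcal D_i\|q_i)$ by at least $K_r\delta_r^2\ge K_r\eta^225^{-\ell-1}$. This divergence is nonnegative and starts at no more than $b\ln2$. Hence all loops terminate, and over all calls the names sent by one worker have total length at most
$$50^{\ell+1}b\,\eta^{-2}\lceil\log_2(2Q+1)\rceil.$$
Sender indices and end markers cost a factor $O(\log N)$. Each of the $J\ell$ exchanges takes $O(1)$ rounds plus $O(1/d)$ times the total length of its lists. Summing gives the stated bound.

**Accuracy.** For every positive $g$, equation (2) gives
$$\Gamma(\mathcal D,\text{uniform},g)\le b\ln2<K_0\delta_0^2.$$
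So Lemma 2.1 applies to $\mathcal A_0$.

Let $\bar q=\frac1N\sum_iq_i$ after exchange $r$. For every $(\delta_r,K_r)$-tilt $g$ of $\mathcal A_{r-1}$, concavity of the logarithm gives
$$\Gamma(\mathcal D,\bar q,g)\le\frac1N\sum_i\Gamma(\mathcal D_i,q_i,g)<K_r\delta_r^2.$$
Since $\delta_{r-1}=5\delta_r$, Lemma 2.1 applies to each $\mathcal A_r$ in turn.

Now imagine giving exact answers to $\mathcal A_\ell$. It makes fewer than $K_\ell=1$ corrections, so its script is empty. This imagined execution is therefore the one that the nodes compute. In it, $\mathcal A_{\ell-1}$ receives $\delta_{\ell-1}$-accurate answers, and so on down the levels. Finally, $\mathcal A$ receives answers of accuracy $5\delta_0=\eta$. ∎

### A.3 Proof of Lemma 2.3

(1) We use Kashin's representation [13, 14]. For every $d$ there are a matrix $U\in\mathbb R^{d\times2d}$ with $\|U\|\le1$ and a map $\mathsf k:\mathbb R^d\to\mathbb R^{2d}$ such that
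$$U\mathsf k(w)=w,\qquad\|\mathsf k(w)\|_\infty\le c_0\|w\|/\sqrt d.$$
Take as tests the coordinates of $\sqrt d\,\mathsf k(\psi(\xi))/(c_0s)$. From the answers $y$, form $c_0sUy/\sqrt d$. Its error is at most $(c_0s/\sqrt d)\sqrt{2d}\,\eta$.

(2) Each worker rounds its coordinates to integer multiples of $\alpha/\sqrt d$. In each coordinate, the sum of these integers has magnitude at most $B'=\lceil N(B\sqrt d/\alpha+1)\rceil$. The workers send their integers modulo $2B'+1$. The server recovers the sums exactly and broadcasts them. ∎

### A.4 Proof of Theorem 2.4

First suppose that worker $i$ knows $\mathcal D_i$. While (4) holds, $f$ decreases, so $\|\nabla f(x_t)\|^2\le2L\Delta$. By Lemma 2.3(2), a gradient can then be averaged to accuracy $\sqrt\epsilon/16$ in $O(\log Z)$ rounds. Doing so at every step gives the first term of the minimum. Sending all the data gives the third.

**Second term.** We may assume $Nb\le dT$. Take $I=\lceil(dT/(Nb))^{1/3}\rceil$ and $\eta=1/(3c_0I)$. Within an epoch, (A1) and (3) give
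$$\mathbb E_{\mathcal D}\|\nabla F(x_t;\xi)-\nabla F(\tilde x;\xi)\|^2\le s^2,\qquad s=I\sqrt\epsilon/4.$$
So the epoch is an admissible analyst of length $2dI$, padded with zero tests if it stops early. Its estimates of gradient differences have error at most $\sqrt2c_0s\eta<\sqrt\epsilon/8$. Hence (4) holds. By Lemma 2.2, the number of rounds is
$$e^{O(\sqrt{\log Z})}\left(1+\frac TI+\frac{NbI^2}d\right),$$
as required.

**Fourth term.** We may assume that this term is at most $T$, so that $\sigma^2/\epsilon\le Z$. Average the gradient at $0$ and call the result $v_{-1}$. Use a single analyst for $\lceil11T\rceil+1$ steps. It obtains $v_t$ by adding to $v_{t-1}$ an estimate of the mean of $\psi=\nabla F(x_t;\xi)-v_{t-1}$.

If the previous estimate satisfies (4), then $\|\nabla f(x_t)-v_{t-1}\|\le\sqrt\epsilon/2$, and so $\mathbb E_{\mathcal D}\|\psi\|^2\le2\sigma^2$. Take $s=\sqrt2\sigma$ and $\eta=\sqrt\epsilon/(8c_0\sigma)$. By induction, $\eta$-accurate answers imply (4), and the analyst is $\eta$-admissible. Lemma 2.2 gives the bound.

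**Online case.** Each worker first learns an empirical distribution $\hat{\mathcal D}_i$. With $O(N^22^b/\delta_\ell^4)$ samples each, all of these are within total variation distance $\delta_\ell^2/4$ of the truth with probability $0.9$.

In Algorithm 1, use $\hat{\mathcal D}_i$ and halve the threshold. Every tilt satisfies $|\ln g|\le K_r$, so empirical and true gains differ by at most $K_r\delta_r^2/2$. The accuracy proof is unchanged, and the bound on the length of the names doubles.

For the averaged gradients, use fresh batches of $O(T\sigma^2/\epsilon)$ samples. By Chebyshev's inequality, they all have error at most $\sqrt\epsilon/16$ with probability $0.9$, so (4) still holds. The protocol stops if it reaches its round budget. ∎

## Appendix B: Optimal Computation

### B.1 Proof of Lemma 3.1

Fix a pair $x,y$ and a unit vector $e$. The $Nm$ variables $\langle e,\psi_{x,y}(\xi)\rangle$, $\xi\in\mathcal S$, are independent and bounded by $I$. By (A1), their second moments average to at most one. By Bernstein's inequality, their average deviates from $\langle e,\mathbb E_{\mathcal D}\psi_{x,y}\rangle$ by more than $1/(4I)$ with probability at most $2e^{-cNm/I^2}$.

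The variables $\|\psi_{x,y}(\xi)\|^2$ are bounded by $I^2$, and their variances average to at most $I^2$. So their average exceeds $2$ with probability at most $e^{-cNm/I^2}$.

Take a union bound over at most $(5S\sqrt d)^{2d}$ pairs and over a $\frac12$-net of the unit sphere of size $5^d$. For large $C_1$, the claim follows. ∎

### B.2 Proof of Theorem 3.2

Condition on a pool satisfying Lemma 3.1. We first analyze the process in which the server always recovers the rounded sums correctly. Rounding to $\mathcal G$ moves a point by at most $\gamma/2$. So steps have length at most $2\gamma$, and Lemma 3.1 covers all consecutive iterates.

The error of $u$ is a sum of martingale differences since the last reset. At every synchronization,
$$\mathbb E\|u-\nabla f(x_t)\|^2\le L^2\gamma^2+J\frac{(2L\gamma I)^2}{JI^2}=5L^2\gamma^2.\tag{7}$$

Projection changes the mean of a normalized gradient difference by at most $1/(4I)$. Each server update therefore has conditional bias at most $2L\gamma\cdot\frac3{4I}$ and conditional variance at most $8L^2\gamma^2/I$. With $e_t=v_t-\nabla f(x_t)$, we obtain
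$$\mathbb E\|e_t\|\le\big(\sqrt5+1+\tfrac32+\sqrt8\big)L\gamma\le8L\gamma.$$

Since $\langle\nabla f(x_t),v_t/\|v_t\|\rangle\ge\|\nabla f(x_t)\|-2\|e_t\|$, smoothness gives
$$f(x_{t+1})\le f(x_t)-\tfrac\gamma2\|\nabla f(x_t)\|+2\gamma\|e_t\|+2L\gamma^2.$$
Summing over $t$, the expected gradient norm of the output is at most
$$\frac{2\Delta}{\gamma S}+36L\gamma\le38L\gamma=0.19\sqrt\epsilon.$$

Finally, $\|\nabla f(x_t)\|\le\sqrt{2L\Delta}+2L\gamma S\le4L\gamma S$. By (7) and a union bound, $\|u\|\le34L\gamma S$ at all synchronizations with probability at least $0.99$. On that event, the actual algorithm agrees with the process we analyzed. The total failure probability is at most $0.01+0.19+0.01<1/4$. ∎

## Appendix C: Lower Bound

### C.1 Proof of Lemma 4.1

We first bound the number of cell queries, accepting any output on an illegal table. Choose independent uniform permutations $\pi_1,\dots,\pi_k$ of $[M]$ that fix $1$, and let $s^t=(\pi_e(t))_e$. Independently for each $t$, fill the cells of $s^t$ uniformly subject to (6).

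Any proper subset of the cells of $s^t$ has independent uniform contents. So $\omega(s)$ is uniform for every other vertex $s$. The table is therefore legal with probability at least $1-|V|2^{-\mu}\ge0.999$.

Fix a deterministic query algorithm. Let $E_j$ be the event that its first $j$ queries include all cells of some $s^t$ with $t\ge2j+2$. The event $E_0$ is empty.

For $1\le j\le M/4$, consider a modified experiment in which the cells of all $s^t$ with $t\ge2j$ are independent and uniform. Given the permutations, the event $E_j\setminus E_{j-1}$ is determined by the first $j-1$ answers. Every such answer sequence that avoids $E_{j-1}$ has the same probability in both experiments. Hence so does $E_j\setminus E_{j-1}$.

In the modified experiment, condition on $s^1,\dots,s^{2j}$ and on the table. The first $j$ queries are now fixed. Every later $s^t$ has independent coordinates, each uniform on $M-2j$ values. Thus
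$$\Pr(E_j\setminus E_{j-1})\le M\Big(\frac j{M-2j}\Big)^k\le M2^{-k}.$$

Suppose the algorithm makes at most $M/5$ queries. Let it also read the cells of its output, and pad it to $j=\lfloor M/4\rfloor$ queries. Finding $s^M$ implies $E_j$. So the success probability is at most $0.001+M^22^{-k}<1/2$. By averaging, randomized algorithms with error $1/3$ need more than $M/5$ cell queries, and hence more than $M/5$ bit queries.

We now apply [18, Theorem 1.2] to the inner product, whose discrepancy is at most $2^{-\nu/2}$. That theorem concerns any search problem on $m$ bits, with $\nu\ge c\log m$ for an absolute constant $c$. It states that the composed problem needs $\Omega((q-O(1))\nu)$ bits of public-coin communication at error $\beta$, where $q$ is the randomized query complexity at error $\beta+2^{-\nu/16}$. Here $m=kM\lambda$, so $\log m=O(H)$, and the lemma follows. ∎

### C.2 Proof of Lemma 4.2

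We first build a landscape from a legal table, and then make it linear in the inputs. The landscape has a clock variable. The clock is pushed forward when a register holds the correct vertex, and backward otherwise. The accumulated depth is passed to larger registers to keep the function smooth.

#### C.2.1 The schedule

Define sequences by $\Sigma_0=(0)$ and $\Sigma_h=(h,\Sigma_{h-1},h,\Sigma_{h-1},h)$. Write $\Sigma_H=(h_1,\dots,h_M)$. We call $t\in[M]$ a *station* of height $h_t$. Consecutive heights differ by exactly one.

Put $\theta_0=0$, $\theta_t=\theta_{t-1}+4\cdot2^{h_t}$ and $\mathcal I_t=[\theta_{t-1},\theta_t]$. A copy of $\Sigma_h$ lasts for time $4(3h+1)2^h$.

Define continuous weights $w_t(\vartheta)$, all zero for $\vartheta\le0$ and constant for $\vartheta\ge\theta_M$. During $\mathcal I_t$:

- the weights of earlier stations of height at most $h_t$ fall linearly to zero;
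- $w_t$ rises linearly from zero so that the total weight equals $2\vartheta$;
- all other weights stay constant.

Define link weights by
$$\kappa_t(\vartheta)=\tfrac1{100}\big(2^{h_t+1}-|\vartheta-\theta_{t-1}|\big)_+,$$
except that $\kappa_1(\vartheta)=\kappa_1(0)$ for $\vartheta\le0$. Put $\kappa_{M+1}=0$. For $t\ge2$, $\kappa_t$ is supported in $\mathcal I_{t-1}\cup\mathcal I_t$.

Each height $h$ has three *registers* $j$, of radius $r_j=2^h$. The stations of that height use them cyclically. Let $\iota(t)$ be the register of station $t$.

For a clock value $\tau$, let $W=[\tau-1,\tau]$, and let $\bar w_t,\bar\kappa_t$ be the integrals of $w_t,\kappa_t$ over $W$. Call $t$ *active* if one of $\bar w_t,\bar\kappa_t,\bar\kappa_{t+1}$ is positive. We use three facts.

**(F1)** *We have $w_t\le32H2^{h_t}$. Inside $\mathcal I_t$ we have $2\le w_t'\le8H$, all other weights are nonincreasing, and the derivatives sum to $2$.*

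Indeed, $w_t$ peaks at $w_t(\theta_t)=2(\theta_t-\theta_p)$. Here $p$ is the last earlier station of greater height, or $0$ if there is none. The stations $p+1,\dots,t$ lie in one copy of $\Sigma_{h_t}$.

**(F2)** *Within distance one of $\theta_{t-1}$, we have $\kappa_t\ge2^{h_t}/100$. Within distance one of $\mathcal I_t$, we have $w_t+\kappa_t\ge2^{h_t}/100$.*

The bound on $\kappa_t$ holds up to time $\theta_{t-1}+2^{h_t}$. From then until $\theta_t$, we have $w_t\ge2^{h_t+1}$. In the next unit of time, $w_t$ loses at most a quarter of its value.

**(F3)** *For every $\tau$, each register has at most one active station.*

Let $t'$ be the next station with the same height as $t$. The functions $w_t,\kappa_t,\kappa_{t+1}$ vanish after $\theta_{t'}$. The next user of register $\iota(t)$ has index at least $t'+4$. Its three functions vanish before $\theta_{t'+2}>\theta_{t'}+1$.

#### C.2.2 The landscape

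By the Gilbert–Varshamov bound, there are unit vectors $c(s)$, $s\in V$, in dimension $O(H^2)$ with pairwise distances at least one. Register $j$ has a variable $y_j$ in this space. Put $z_j=y_j/r_j$ and
$$a(\rho)=(1-64\rho^2)_+^2,\qquad A(\rho)=e^{-\rho^2},\qquad\rho_t=\|z_{\iota(t)}-c(s^t)\|.$$
Write $a_t=a(\rho_t)$, $A_t=A(\rho_t)$ and $a_0=A_0=1$. Define
$$\Phi(\tau,y)=\int_W|\vartheta|\,d\vartheta-\sum_{t=1}^M\bar w_ta_t-\sum_{t=1}^M\bar\kappa_t(a_{t-1}A_t+a_tA_{t-1})+\sum_jr_j(\|z_j\|-2)_+^2.$$

**Lemma C.1.** *If $H$ is large and $\|\nabla\Phi(\tau,y)\|\le1/H$, then $\rho_M<1/8$.*

*Proof.* Let $t$ be active. Differentiate in $y_{\iota(t)}$ along the unit vector pointing from $c(s^t)$ to $z_{\iota(t)}$. By (F3), no other station contributes, and all contributions are nonnegative. If $\|z_{\iota(t)}\|\ge2$, this unit vector has inner product at least $1/3$ with $z_{\iota(t)}/\|z_{\iota(t)}\|$. Hence
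$$\begin{aligned}\frac1H\ge{}&2^{-h_t}(\bar w_t+\bar\kappa_tA_{t-1}+\bar\kappa_{t+1}A_{t+1})\,|a'(\rho_t)|\\&+2^{-h_t}(\bar\kappa_ta_{t-1}+\bar\kappa_{t+1}a_{t+1})\,|A'(\rho_t)|+\tfrac23(\|z_{\iota(t)}\|-2)_+.\end{aligned}\tag{8}$$
This also holds when $\rho_t=0$. The last term shows that every active station has $\rho_t\le4$. So $A_t\ge e^{-16}$ and $|A'(\rho_t)|\ge2e^{-16}\rho_t$.

Call $t$ *current* if $\mathcal I_t$ meets $W$. There are at most two current stations, and they are active by (F2). For a current station, (F2) and (8) give $|a'(\rho_t)|=O(1/H)$.

Direct calculation gives $a(1-a)\le|a'|^2/512$. Put $\delta=1/(200H)$. For large $H$, every current station is therefore either *on*, meaning $a_t\ge1-\delta$, or *off*, meaning $a_t\le\delta$.

Suppose $\theta_{t-1}\in W$ for some $t\in[M]$. Then $\bar\kappa_t\ge2^{h_t}/100$. If $a_{t-1}\ge1/2$, the second term of (8) gives $\rho_t=O(1/H)$, so $t$ is on. For $t\ge2$, applying (8) to $t-1$ gives the converse. Thus two current stations always have the same state. Since $a_0=1$, station $1$ is on whenever $0\in W$.

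Now $\partial_\tau\Phi$ is the integral over $W$ of
$$\operatorname{sign}(\vartheta)-\sum_tw_t'(\vartheta)a_t-\sum_t\kappa_t'(\vartheta)(a_{t-1}A_t+a_tA_{t-1}).$$
The last sum has magnitude at most $0.04$. By (F1), almost everywhere the integrand is:

- equal to $-1$ for $\vartheta<0$;
- at most $1-(2-8H\delta)+0.04<-1/2$ on $\mathcal I_t$ if $t$ is on;
- at least $1-8H\delta-0.04>1/2$ on $\mathcal I_t$ if $t$ is off;
- equal to $1$ for $\vartheta>\theta_M$.

Since $|\partial_\tau\Phi|<1/2$, the sign must change within $W$. This is possible only if $\theta_M\in W$ and station $M$ is on. Hence $\rho_M<1/8$. ∎

#### C.2.3 Making the landscape linear in the inputs

Let $s\in V$, and let $\omega=(0^\mu,t,s^-,s^+)$ be a label with $\iota(t)=j$. Define
$$\Theta_{j,s,\omega}=-a(\|z_j-c(s)\|)\Big[\bar w_t+\bar\kappa_tA(\|z_{\iota(t-1)}-c(s^-)\|)+\bar\kappa_{t+1}A(\|z_{\iota(t+1)}-c(s^+)\|)\Big].$$
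For $t=1$ the first $A$ is replaced by $1$, and for $t=M$ the last term is absent. For all other $(j,\omega)$, put $\Theta_{j,s,\omega}=0$. For a legal table,
$$\Phi=\Phi_0+\sum_{j,s}\Theta_{j,s,\omega(s)},\qquad\Phi_0=\int_W|\vartheta|\,d\vartheta-\bar\kappa_1A_1+\sum_jr_j(\|z_j\|-2)_+^2.$$
The function $\Phi_0$ does not depend on the table.

By (F1), all weights are $8H$-Lipschitz. So the derivatives of $\bar w_t$ and $\bar\kappa_t$ in $\tau$ have size and Lipschitz constant $O(H)$. Registers of consecutive stations have radii within a factor of two. It follows that $|\Theta_{j,s,\omega}|=O(Hr_j)$, and that $\nabla\Theta_{j,s,\omega}$ has norm and Lipschitz constant $O(H)$.

Each player holds $\lambda\nu$ bits per cell. Encode such strings by vectors in $\{\pm1/\sqrt D\}^D$, where $D=O(\lambda\nu)$, with pairwise distances at least one. Let $u^A,u^B$ list the signs of these codewords, so that $n_1=kMD$.

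Let $X(s)$ be the list of the $2k$ strings that the players hold for the cells of $s$. Any such list $X$ determines an XOR value $\omega[X]$, with $\omega[X(s)]=\omega(s)$. Let $E(X)\in\mathbb R^{2kD}$ be the concatenation of its codewords.

Fix a smooth radial function $\chi$, with values in $[0,1]$, that equals one on the ball of radius $1/4$ and zero outside the ball of radius $1/3$. Its first two derivatives are bounded independently of the dimension. Put
$$P(z)=\sum_s\chi(z-c(s))E(X(s)),\qquad\Pi(\alpha)=\alpha\,\chi\big(\alpha/(4k)\big).$$
The map $\Pi$ is the identity on $\|\alpha\|\le k$. It has norm $O(k)$, and its first two derivatives are $O(1)$.

Give each register a second variable $y_j'=r_j\alpha_j\in\mathbb R^{2kD}$. The total dimension is $d_0=O(H^4\nu)$. Define
$$\begin{aligned}f(\tau,y,y')={}&\Phi_0+\sum_{j,s,X}\chi(\alpha_j-E(X))\,\Theta_{j,s,\omega[X]}\\&+H^2\sum_jr_j\Big[\|\alpha_j\|^2-2\langle\Pi(\alpha_j),P(z_j)\rangle+\|P(z_j)\|^2\Big].\end{aligned}\tag{9}$$

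Here $X$ ranges over all lists. Also, $\|P(z)\|^2=2k\sum_s\chi(z-c(s))^2$. So only the inner products in (9) depend on the inputs, and they are linear in $(u^A,u^B)$. These terms define $\Psi_A$ and $\Psi_B$, and the remaining terms define $f_0$.

**Property 1.** There are $3(H+1)$ registers. For a fixed register, the summands indexed by $(s,X)$ have disjoint supports, as do the summands of $P$. Both factors in each inner product are bounded, together with their first two derivatives. Each differentiation in $y_j$ or $y_j'$ contributes a factor $1/r_j\le1$. The product rule now gives the stated bounds.

**Property 2.** The brackets in (9) are nonnegative, because $\|\Pi(\alpha)\|\le\|\alpha\|$. The first line is at least $-O(H\sum_jr_j)=-O(HM)$. Since $P(0)=0$, we have $f(0)\le1$.

**Property 3.** Suppose $\|\nabla f\|\le H^{-2}$. The gradient in $y_j'$ is
$$2H^2\big(\alpha_j-\nabla\Pi(\alpha_j)^\top P(z_j)\big)+O(H).$$
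Hence $\|\alpha_j\|=O(\sqrt k)<k$ for large $H$. So $\Pi$ is the identity near $\alpha_j$, and
$$\|\alpha_j-P(z_j)\|=O(1/H)<1/8.$$

If $\|z_j-c(s)\|<1/4$ for some $s$, then $P(z_j)=E(X(s))$. Near our point, the sum over $(s,X)$ for register $j$ then equals $\Theta_{j,s,\omega(s)}$. If there is no such $s$, all $\Theta_{j,s,\omega}$ vanish near our point. In a neighborhood of the point we therefore have
$$f=\Phi+H^2\sum_jr_j\|\alpha_j-P(z_j)\|^2.$$
It follows that $\partial_\tau\Phi=\partial_\tau f$ and $\nabla_{y_j}\Phi=\nabla_{y_j}f+\nabla P(z_j)^\top\nabla_{y_j'}f$. Since $\|\nabla P\|=O(\sqrt k)$, we get $\|\nabla\Phi\|=O(H^{-3/2})\le1/H$. By Lemma C.1, $c(s^M)$ is the codeword nearest to $z_{\iota(M)}$. ∎

### C.3 Proof of Lemma 4.3

Pad $u$ with ones and split it into $\lceil n_1/G\rceil$ blocks $u_p$ of length $G$. Let $\varsigma_p\in\{\pm1\}^G$ be public uniform signs. Let $\mathsf h_1,\dots,\mathsf h_G\in\{\pm1\}^G$ be the rows of a Hadamard matrix. Writing $\odot$ for the entrywise product, let the $m$-th vector have blocks
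$$\zeta_{m,p}\,\varsigma_p\odot\mathsf h_m,\qquad\zeta_{m,p}=\langle\mathsf h_m,\varsigma_p\odot u_p\rangle.$$
These vectors average to $u$, because $\frac1G\sum_m\mathsf h_m\mathsf h_m^\top$ is the identity. The $m$-th vector is described by $m$ and the integers $\zeta_{m,p}\in[-G,G]$. Each $\zeta_{m,p}$ is a sum of $G$ independent signs. Hoeffding's inequality and a union bound give the bound on the entries. ∎

### C.4 Proof of Theorem 4.4

**Parameters.** Let $R_0$ be the minimum in the statement, and let $c_1$ be an absolute constant specified below. Take the largest $H$ with $M\le\Lambda^{-c_1-3}R_0$. If there is no such $H$, or if it is below a fixed constant, the theorem is vacuous for large $C$. Otherwise $H$ is large and $H\le\Lambda$.

Choose $\nu=\Theta(d/H^4)$ so that $d_0\le d$. Since $d\ge\Lambda^C$, Lemma 4.1 applies. The loss will ignore the remaining coordinates.

Let $G$ be the least power of two that is at least $\max\{1,\Lambda^2Md/b\}$. Then
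$$G=1\quad\text{or}\quad G\le2\Lambda^2Md/b.\tag{10}$$
By the choice of $M$, we have $G\le n$.

**Samples.** Alice and Bob apply Lemma 4.3 to $u^A$ and $u^B$. A sample $\xi$ consists of an owner $o\in\{A,B\}$ and the description of one of the resulting vectors $\hat u$. Since $n_1\le Md$, its length is $O(b/\Lambda+\Lambda)\le b$. We also reserve a blank sample. Define
$$F(x;\xi)=f_0(x)+\beta\,\Psi_o(x;\hat u),\qquad\beta=\frac{Nn}{G\lfloor n/G\rfloor}\le2N,$$
and put $F=f_0$ on the blank and on all unused strings. This loss depends on the public signs but not on the inputs.

Workers 1 and 2 hold $\lfloor n/G\rfloor$ copies of each of Alice's and Bob's samples, respectively, padded with blanks. The other workers hold only blanks. In the online case, use these distributions with $n=G$. By linearity, the objective (1) is exactly the function $f$ of Lemma 4.2.

**Assumptions.** With probability at least $0.98$ over the signs, every $\hat u$ has $\|\hat u\|_\infty=O(\sqrt{G\Lambda})$. At most a fraction $2/N$ of the samples are not blank. So (A1)–(A3) hold with constants
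$$L_0=\Lambda^{O(1)}\sqrt{NG},\qquad\Delta_0=O(HM),\qquad\sigma_0^2=\Lambda^{O(1)}NG.$$
When $N=2$, we can choose such an $L_0$ so that every sample in the data is $L_0$-smooth.

Let $\epsilon_0=H^{-4}$. The exponents above do not depend on $c_1$, so we can fix $c_1$ such that
$$L_0\Delta_0/\epsilon_0\le\Lambda^{c_1}M\sqrt{NG},\qquad\sigma_0^2/\epsilon_0\le\Lambda^{c_1}NG.$$
By (10), the choice of $M$ and the assumption $\sigma^2\ge N\Lambda^C\epsilon$, the right-hand sides are at most $T$ and $\sigma^2/\epsilon$, respectively. Now replace $F$ by
$$\frac{\epsilon L_0}{\epsilon_0L}\,F\Big(\frac{L\sqrt{\epsilon_0}}{L_0\sqrt\epsilon}\,x;\ \xi\Big).$$
The rescaled instance satisfies (A1)–(A3) with $L,\Delta,\sigma$. Each of its $\epsilon$-FoS points reveals $s^M$.

**Simulation.** Suppose that for every choice of signs, the resulting loss has a successful protocol with $R$ rounds. Alice and Bob draw the signs with public coins. Alice simulates worker 1, and Bob simulates the server and all other workers. This costs at most $2d$ bits per round. Bob then decodes the output and announces the vertex with $O(H^2)$ bits.

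The error is at most $0.25+0.02<0.3$. Lemma 4.1 gives
$$2dR+O(H^2)=\Omega(M\nu),$$
so $R=\Omega(M/H^4)$. By the maximality of $H$, we have $M=\Omega(\Lambda^{-c_1-3}R_0)$. Hence some choice of signs gives a loss that requires $\Lambda^{-C}R_0$ rounds. ∎
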